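\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\dd}{\mathbf{d}}

\begin{document}

\title{Near-Exact Delay of Cooperative Coded Caching under Arbitrary Placement, for Many Users, Many Senders and Small Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the caching network of Chen \emph{et al.}, in which a server broadcasts to $K$ half-duplex users while up to $\amax$ users send in parallel to disjoint groups. The library has $N\ge K$ files, each cache holds $M$ files, and $t=KM/N$. The optimal delay $R^*$ of this network was known within a factor of 31. We prove lower bounds that hold for every placement, including nonlinear coding across files, and that allow users to relay. For integer $t\ge1$ and $\amax\ge\lfloor K/(t+1)\rfloor$, the delay $1+1/t$ is known to be achievable. We show that $R^*\ge 1+1/(t+1)-3(t+2)^2/K$. If moreover $t$ is fixed while $K\to\infty$ and $N/K\to\infty$, no scheme improves on $1+1/t$ by more than $(4/t)e^{-t/11}$ in the limit. Finally, when $t\to\infty$ and $M/N\to0$, the delay tends to one if and only if at least $(1-o(1))N/M$ users may send in parallel.
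\end{abstract}

\begin{IEEEkeywords}
Coded caching, coded placement, converse, cooperation, delay
\end{IEEEkeywords}

\section{Introduction}

Coded caching \cite{MAN} uses the contents of users' caches to make one transmission useful to several users. The gain is fully understood for a shared link when the caches store uncoded bits \cite{WTP,YMAexact}. The same holds for the device-to-device (D2D) network of \cite{JCM} under uncoded placement and one-shot delivery \cite{Yapar}. Much less is known when a cache may store any function of the library. For the shared link, the general converse of \cite{YMA2} leaves a factor of about two.

Chen, Yin, You, Geng and Wu \cite{Chen} combined a broadcasting server with a flexible cooperation network, related to the multi-server network of \cite{Multi}. They gave a scheme with uncoded placement and a multiplicative gap of 31. The extended version \cite{ChenLong} keeps this constant, suggests that the method of \cite{YMA2} could lower it, and leaves a smaller gap to future work.

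This paper asks how much any scheme can improve on that of \cite{Chen} when many users may send in parallel. We use a feature of the model that the lower bounds of \cite{Chen,ChenLong} do not fully exploit: a user belongs to one group at a time, so every bit that it hears or sends costs it time. In a fast scheme a user therefore hears little more than the file it wants. We show that this forces the caches to behave almost like uncoded caches. The contributions are the following, where $t=KM/N$ and $N\ge K$.
\begin{itemize}
\item For $t\ge1$, every scheme has delay at least $1+1/(t+1)-3(t+2)^2/K$. For fixed integer $t$, enough parallel senders and $K\to\infty$, this lowers the gap from 31 to $1+1/(t(t+2))$.
\item For $t\to\infty$ and $M/N\to0$, the number of parallel senders needed for delay $1+o(1)$ is asymptotically exactly $N/M$.
\item For fixed $t\ge1$, enough parallel senders, $K\to\infty$ and $N/K\to\infty$, we determine the optimal delay up to an error that is exponentially small in $t$. The proof collects messages from many deliveries until they act as a nearly complete system of uncoded subfiles.
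\end{itemize}

The first two results refine the chain-rule argument of \cite[Lemma 2]{YMA2} by recording who hears each message. The third also uses the sampling argument behind Shearer's lemma \cite{Shearer}. The amount that a receiver must hear has been studied in index coding under the name of locality \cite{NKL}. There the side information is a given set of uncoded messages, whereas here it is arbitrary.

Section \ref{sec:model} describes the model and Section \ref{sec:results} states the results. Section \ref{sec:proof} proves the exponential bound, and Section \ref{sec:concl} concludes. The other proofs are in the appendices.

\section{System Model and Problem Definition}\label{sec:model}

A server holds a library $\mathbf W=(W_1,\ldots,W_N)$ of independent, uniformly distributed files of $F$ bits each. There are $K$ users, where $2\le K\le N$. In the placement phase, user $k\in[K]\triangleq\{1,\ldots,K\}$ stores an arbitrary function $Z_k$ of $\mathbf W$ with at most $MF$ bits. Let $t\triangleq KM/N$.

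In the delivery phase the demand vector $\dd=(d_1,\ldots,d_K)$ becomes known to everyone. A delivery of delay $R$ has two concurrent parts.
\begin{itemize}
\item The server broadcasts a function $X$ of $\mathbf W$ with at most $RF$ bits.
\item The cooperation network runs in slots whose durations add up to at most $R$. In each slot there are at most $\amax$ disjoint groups of users. One member of each group sends $F$ bits per unit of time to the other members. These bits are a function of its cache, of $X$, and of what it received in earlier slots.
\end{itemize}
The slots, groups and senders may depend on $\dd$, but not on the contents of the files. User $k$ decodes $W_{d_k}$ from its cache and the signals it has received. The delay $R$ is achievable if the worst-case error probability can be made to vanish as $F\to\infty$, and $R^*$ is the infimum of the achievable delays. This is the network of \cite{Chen}, except that we also allow relaying. Our upper bounds do not use relaying, so all results hold for either version.

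We now fix some conventions. For a given demand, we concatenate all cooperation transmissions with the same sender and the same set of receivers into one \emph{message} $m$. It has $\ell(m)\ge1$ receivers and $|m|F$ bits. Its sender and receivers are its \emph{participants}. Let $Y_k$ be the messages that user $k$ receives, and $G_k$ the messages that it sends or receives. We write $X(\dd)$, $Y_k(\dd)$ and $G_k(\dd)$ when the demand must be shown.

For fixed $K$ and $N$, the number of these random variables is bounded independently of $F$. We divide all entropies by $F$ and pass to a subsequence $F\to\infty$ along which all joint entropies and all lengths converge. A \emph{scheme} means such a limit. Its entropies obey Shannon's inequalities, every variable is determined by $\mathbf W$, and Fano's inequality gives
\begin{equation}\label{eq:decode}
H(G_k,W_{d_k}\mid Z_k,X,Y_k)=0 .
\end{equation}

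The proofs choose users and demands at random. Entropies are always computed for a fixed outcome of these choices, and $\E$ then averages over the choices. Let $\dd$ be uniform over the vectors with distinct entries, and define
\begin{equation}
\nu_\ell\triangleq\frac{\ell}{K}\,\E\!\!\sum_{m:\,\ell(m)=\ell}\!\!|m|,\qquad
r\triangleq\sum_{\ell}\nu_\ell,\qquad
\sigma\triangleq\sum_\ell\frac{\nu_\ell}{\ell}.
\end{equation}
An average user thus spends time $\nu_\ell$ listening to messages with $\ell$ receivers. We call $r$ its \emph{listening time} and $\sigma$ its \emph{sending time}. The rules for the slots imply
\begin{equation}\label{eq:time}
r+\sigma\le R,\qquad K\sigma\le\amax R .
\end{equation}

Finally, let $\pi_j(k)$ be the probability that a fixed set of $j$ out of $K-1$ users is disjoint from a uniformly random set of $k$ of them. Then $\pi_j(k)$ is nonincreasing in $j$, and $\pi_j(k)\le(1-k/K)^j$. For fixed $j$ and $K\to\infty$, we have $\pi_j(k)=(1-k/K)^j+o(1)$ uniformly in $k$.

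\section{Main Results}\label{sec:results}

For integer $t$, the delay given in \cite[Theorem 1]{Chen} is
\[
R_{\rm C}=\min_{1\le\alpha\le\amax}\frac{K-t}{1+t+\alpha\min\{\lfloor K/\alpha\rfloor-1,t\}} .
\]
We need only the following simple upper bounds. They follow from known constructions \cite{MAN,JCM,Multi,Chen}.

\begin{Proposition}\label{prop:upper}
For every integer $t\in[K-1]$,
\begin{equation}\label{eq:upper}
R^*\le\max\Big\{1+\frac1t,\ \frac{K}{\amax t}\Big\}.
\end{equation}
If $\amax\ge\lfloor K/(t+1)\rfloor$, then $R^*$ and $R_{\rm C}$ are both at most $1+1/t$. Moreover, if $\amax=\lfloor K/2\rfloor$, then $R^*\le1$ for every real $t\ge2K^{1/3}$.
\end{Proposition}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{Theorem}\label{thm:finite}
For all $N\ge K$, all $\amax$ and all real $t\ge1$,
\begin{equation}\label{eq:finite}
R^*\ge1+\frac1{t+1}-\frac{3(t+2)^2}{K}.
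\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

For fixed integer $t\ge1$ and $\amax\ge\lfloor K/(t+1)\rfloor$, it follows that
\[
\limsup_{K\to\infty}\frac{R_{\rm C}}{R^*}\le1+\frac1{t(t+2)} .
\]
For instance, $K=10^5$, $t=10$ and $\amax=K/2$ give $1.086\le R^*\le1.1$ for every $N\ge K$. The lower bound of \cite[Theorem 2]{Chen} is at most $1/2$ for these parameters.

With $\amax=\lfloor K/2\rfloor$, the two bounds also give $R^*=1+(1+o(1))/t$ whenever $t\to\infty$ and $t=o(K^{1/3})$. The exponent $1/3$ cannot be increased, by the last part of Proposition \ref{prop:upper}.

The next theorem says how many parallel senders are needed.

\begin{Theorem}\label{thm:threshold}
Consider a sequence of networks with $N\ge K$, $t\to\infty$ and $M/N\to0$. Then $R^*\to1$ if and only if $\liminf\amax M/N\ge1$. If $\amax M/N\to c\in(0,1]$, then
\begin{equation}\label{eq:threshold}
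\frac{(1+c)^2}{4c}\le\liminf R^*\le\limsup R^*\le\frac1c .
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

When $\amax$ is large, the scheme of \cite{Chen} uses about $K/(t+1)$ groups. In the regime of Theorem \ref{thm:threshold}, no placement reaches the same delay with a constant fraction fewer groups.

For large libraries, the difference of order $1/t^2$ left by Theorem \ref{thm:finite} can be made exponentially small. For real $t\ge1$, put
\[
g\triangleq\lfloor t\rfloor,\qquad \bar\sigma(t)\triangleq\frac{2g+1-t}{g(g+1)} .
\]
The function $\bar\sigma$ equals $1/t$ at the integers and is linear between them.

\begin{Theorem}\label{thm:exp}
Fix $t\ge1$. Let $K\to\infty$ and $N/K\to\infty$, with $\amax\ge\lfloor K/(g+1)\rfloor$. Then
\begin{equation}\label{eq:exp}
1+\bar\sigma(t)-\frac4g\,e^{-g/11}\le\liminf R^*\le\limsup R^*\le1+\bar\sigma(t).
\end{equation}
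The lower bound holds for every $\amax$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

In this limit, uncoded placement is therefore optimal to every order in $1/t$. The constants are not optimized: among integers, \eqref{eq:exp} improves on \eqref{eq:finite} from $t=61$ on. Theorem \ref{thm:exp} rests on a tradeoff between listening and sending.

\begin{Theorem}\label{thm:tradeoff}
Fix $t\ge1$. Consider a sequence of schemes of bounded delay with $K\to\infty$, $N/K\to\infty$ and $r\to1+\epsilon$. Then $\epsilon\ge0$, and for every real $U\ge0$,
\begin{equation}\label{eq:tradeoff}
\liminf\sigma\ge\bar\sigma(t)-\frac2g\Big((2U+3)\epsilon+e^{-3U/8}\Big).
\end{equation}
\end{Theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

For integer $t$ and $0<\epsilon<1$, the choice $U=\frac83\ln(1/\epsilon)$ gives
\[
\liminf t\sigma\ge1-11\,\epsilon\ln(e/\epsilon).
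\]
Thus, if users hear $1+\epsilon$ files on average, coded placement saves at most a fraction $O(\epsilon\ln(e/\epsilon))$ of the D2D load of \cite{JCM}.

\section{Proof of Theorems \ref{thm:exp} and \ref{thm:tradeoff}}\label{sec:proof}

We want to show that the messages heard by a user have on average little more than $t$ receivers. For uncoded placement one would count the caches that hold each bit. Two difficulties arise for general placement.
\begin{itemize}
\item There are no subfiles to count. We use messages in their place, collected from many deliveries.
\item A message need not be stored by its participants. In each delivery, about $\epsilon$ files' worth of what a user hears is explained by neither its cache nor its demand. This error adds up, so the collection must be completed in few deliveries.
\end{itemize}

We use two standard facts. First, let $A_1,A_2,\ldots$ be a finite list of random variables, let $D$ be another one, and put $\Delta_e=H(A_e\mid D,A_1,\ldots,A_{e-1})$. By the chain rule, every set $\mathcal S$ of indices satisfies
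\begin{equation}\label{eq:chain}
H\big((A_e)_{e\in\mathcal S}\mid D\big)\ge\sum_{e\in\mathcal S}\Delta_e ,
\end{equation}
with equality when $\mathcal S$ is an initial segment of the list. Second, suppose that $D$ includes $j<N$ of the files and that $n$ is uniform over the other $N-j$ indices. By subadditivity,
\begin{equation}\label{eq:file}
\E H(W_n\mid D)\ge\frac{H(\mathbf W\mid D)}{N-j}.
\end{equation}

Throughout this section we consider a sequence of schemes as in Theorem \ref{thm:tradeoff}.

\begin{Lemma}\label{lem:excess}
Let $a$ be a uniformly random user and $\dd$ an independent, uniformly random vector of distinct demands. Then
\[
\E H(G_a\mid Z_a,X,W_{d_a})\le\epsilon+o(1).
\]
In particular, $\epsilon\ge0$.
\end{Lemma}
\begin{proof}
By \eqref{eq:decode},
\[
H(G_a\mid Z_a,X,W_{d_a})\le H(Y_a)-H(W_{d_a}\mid Z_a,X),
\]
and $\E H(Y_a)\le r$. Let $\mathcal S$ be a random set of $q=\lceil\sqrt K\rceil$ users. By the chain rule and \eqref{eq:file},
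\[
\E\sum_{a\in\mathcal S}H(W_{d_a}\mid Z_a,X)\ge\E H\big((W_{d_a})_{a\in\mathcal S}\mid (Z_a)_{a\in\mathcal S}\big)-R\ge q\Big(1-\frac{qM}{N-q}\Big)-R .
\]
Since $M/N=t/K$, division by $q$ gives $\E H(W_{d_a}\mid Z_a,X)\ge1-o(1)$.
\end{proof}

\subsection{Collecting messages}

Fix $U\ge0$ and put $\Lambda\triangleq2g+1$. Pass to a subsequence along which $\sigma$ tends to its lower limit and the limits
\[
\rho_j\triangleq\lim\sum_{\ell:\,\min\{\ell,\Lambda\}=j}\nu_\ell,\qquad j\in[\Lambda],
\]
exist. Write $\rho_{<i}=\sum_{j<i}\rho_j$ and $\rho_{\ge i}=\sum_{j\ge i}\rho_j$, so that $\rho_{<i}+\rho_{\ge i}=1+\epsilon$. Our aim is to prove
\begin{equation}\label{eq:aim}
S\triangleq\sum_{j=1}^{\Lambda}j\rho_j\le t+\Lambda\Big((2U+4)\epsilon+e^{-3U/8}\Big).
\end{equation}
We may assume that
\begin{equation}\label{eq:assume}
S\ge t+2\Lambda U\epsilon ,
\end{equation}
since otherwise \eqref{eq:aim} already holds.

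An \emph{item} of the demand $\dd$ is a pair $(m,b)$, where $m$ is a message and $b$ is one of its receivers. As a random variable, the item is the message $m$. For each item we fix a set of $\min\{\ell(m),\Lambda\}$ participants of $m$ other than $b$. These users are its \emph{witnesses}, and their number is its \emph{level}. The witnesses depend only on $(\dd,m,b)$.

Set
\[
s\triangleq\Big\lfloor\frac K{2\Lambda}\Big\rfloor,\qquad
\tau\triangleq\big\lfloor\sqrt{N/K}\big\rfloor,\qquad
\delta\triangleq\frac{s\tau}{N},\qquad
n_0\triangleq\Big\lfloor\frac U\delta\Big\rfloor .
\]
Then $s\to\infty$, $\tau\to\infty$ and $\delta\to0$, and eventually $K+s\tau\le N$. We run $n_0$ independent \emph{epochs}, each defined as follows.
\begin{enumerate}
\item Choose a uniformly random list $B=(b_1,\ldots,b_s)$ of distinct users.
\item Choose distinct file indices uniformly at random: one index $f_a$ for each user $a\notin B$, and one index $f_{p,v}$ for each $(p,v)\in[s]\times[\tau]$.
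\item For $v\in[\tau]$, let $\dd^v$ be the demand in which each $a\notin B$ requests $f_a$ and $b_p$ requests $f_{p,v}$.
\item \emph{Collect} every item $(m,b)$ of $\dd^1,\ldots,\dd^\tau$ that has $b\in B$ and no witness in $B$.
\end{enumerate}
For each $v$, the vector $\dd^v$ is uniform over the distinct demands and is independent of $B$. Given $B$ and $\dd^v$, the indices $f_{p,v'}$ with $v'\ne v$ are uniformly random distinct indices outside $\dd^v$. Their conditional law does not depend on $B$.

\begin{Example}
Take the D2D scheme of Appendix \ref{app:upper} with integer $t$. A collected item $(m,b)$ is the XOR of one subfile requested by $b$ with subfiles of the few files $W_{f_a}$. Given those files, it is one uncoded subfile, and its witnesses are exactly the $t$ users who cache that subfile. The lemmas below recover this picture for an arbitrary scheme from entropies alone.
\end{Example}

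After any number $n\le n_0$ of epochs, we use the following notation.
\begin{itemize}
\item $\Xi$ consists of the server's signals for all demands used so far.
\item $V_i$ consists of the collected items of level at least $i$.
\item $C_{a,i}$ consists of the items in $V_i$ that have user $a$ as a witness, and $C_a\triangleq C_{a,1}$.
\end{itemize}
We say that the collection has \emph{deficit at most $\gamma$} if
\begin{equation}\label{eq:deficit}
\eta_i\triangleq\frac1N\,\E H(\mathbf W\mid\Xi,V_i)\le1-\rho_{\ge i}+\gamma\qquad\text{for all }i\in[\Lambda].
\end{equation}
Before the first epoch, the deficit is at most $1+\epsilon$. Below, $\gamma$ ranges over a bounded subset of $[0,\infty)$. All $o(1)$ terms are uniform in $\gamma$, in the epoch, and in the other indices.

\subsection{A small deficit forces the caches to overlap}

Define
\[
A_0\triangleq\frac1N\,\E\sum_{a=1}^KH(Z_a,C_a\mid\Xi),\qquad
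A_j\triangleq\frac1N\,\E\sum_{a=1}^KH(C_{a,j}\mid\Xi)\quad(j\in[\Lambda]),
\]
and $A_{\Lambda+1}\triangleq0$. Clearly $A_1\le A_0$.

\begin{Lemma}\label{lem:count}
If the deficit after $n\le n_0$ epochs is at most $\gamma$, then
\begin{align}
A_0&\le t+2\Lambda U\epsilon+o(1),\label{eq:A0}\\
A_j&\ge\sum_{i\ge j}i\rho_i-\Lambda\gamma-o(1),\qquad j\in[\Lambda].\label{eq:Aj}
\end{align}
\end{Lemma}
\begin{proof}
An epoch adds items to $C_a$ only if $a\notin B$. These items lie in $G_a(\dd^1),\ldots,G_a(\dd^\tau)$, and user $a$ requests the same file in all $\tau$ demands. Their entropy given $(Z_a,\Xi)$ is therefore at most
\[
1+\sum_{v=1}^\tau H\big(G_a(\dd^v)\mid Z_a,X(\dd^v),W_{d^v_a}\big).
\]
We sum this nonnegative expression over all users and epochs and apply Lemma \ref{lem:excess}. The result is
\[
A_0\le\frac{KM}N+\frac{n_0\tau K}{N}\Big(\frac1\tau+\epsilon+o(1)\Big).
\]
Since $n_0\tau K/N\le UK/s\to2\Lambda U$, this proves \eqref{eq:A0}.

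Next, list the collected items by decreasing level and apply \eqref{eq:chain} to each $C_{a,j}$, with $D=\Xi$. An item of level $i\ge j$ belongs to $C_{a,j}$ for exactly $i$ users $a$. Hence
\begin{equation}\label{eq:shearer}
\sum_aH(C_{a,j}\mid\Xi)\ge jH(V_j\mid\Xi)+\sum_{i>j}H(V_i\mid\Xi).
\end{equation}
We have $H(\Xi)\le n_0\tau R\le URN/s=o(N)$. So \eqref{eq:deficit} gives
\[
\frac1N\E H(V_i\mid\Xi)=\frac1N\E H(\mathbf W\mid\Xi)-\eta_i\ge\rho_{\ge i}-\gamma-o(1).
\]
The coefficients on the right of \eqref{eq:shearer} add up to $\Lambda$, and $j\rho_{\ge j}+\sum_{i>j}\rho_{\ge i}=\sum_{i\ge j}i\rho_i$. This proves \eqref{eq:Aj}.
\end{proof}

By \eqref{eq:assume} and Lemma \ref{lem:count}, a collection with small deficit accounts for almost all of the cache memory. Since items are shared among their witnesses, the caches must then overlap.

\begin{Lemma}\label{lem:overlap}
Suppose that the deficit after $n\le n_0$ epochs is at most $\gamma$. Let $(b_1,\ldots,b_s)$ be a uniformly random list of distinct users, independent of these epochs. Then for $i\in[\Lambda]$, $p\in[s]$ and $z=p/K$,
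\begin{equation}\label{eq:overlap}
\frac1N\E H(Z_{b_1},\ldots,Z_{b_p}\mid\Xi,V_i)\le\sum_{j<i}\rho_j\big(1-(1-z)^j\big)+z\Lambda\gamma+o(1).
\end{equation}
\end{Lemma}
\begin{proof}
The entropy on the left is at most $\sum_{q=1}^pT_q$, where
\[
T_q\triangleq H(Z_{b_q},C_{b_q}\mid\Xi,V_i,C_{b_1},\ldots,C_{b_{q-1}}).
\]
Fix the epochs and the user $a=b_q$. Call an item of $C_a$ \emph{known} if its level is at least $i$ or if one of $b_1,\ldots,b_{q-1}$ is among its witnesses. Known items occur in the conditioning of $T_q$, so
\[
T_q\le H(Z_a,C_a\mid\Xi)-H(\text{known items of }C_a\mid\Xi).
\]
An item of level $j$ fails to be known with probability $w_j$, where $w_j=\pi_{j-1}(q-1)$ for $j<i$ and $w_j=0$ for $j\ge i$. With $w_0\triangleq1$, we have $1=w_0\ge w_1\ge\cdots\ge w_\Lambda=0$.

List $C_a$ by decreasing level, apply \eqref{eq:chain} to the known items, and average over all choices. This gives
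\begin{align*}
\frac KN\,\E T_q&\le A_0-\sum_{j=1}^\Lambda(1-w_j)(A_j-A_{j+1})\\
&=A_0-\sum_{j=1}^\Lambda(w_{j-1}-w_j)A_j\\
&\overset{(a)}\le S-\sum_{j=1}^\Lambda(1-w_j)j\rho_j+\Lambda\gamma+o(1)\\
&=\sum_{j<i}j\rho_j\Big(1-\frac qK\Big)^{j-1}+\Lambda\gamma+o(1).
\end{align*}
Step $(a)$ uses \eqref{eq:assume}, Lemma \ref{lem:count}, and the fact that the numbers $w_{j-1}-w_j$ are nonnegative with sum one. We now divide by $K$ and sum over $q\le p$. The claim follows because $\frac1K\sum_{q\le p}j(1-q/K)^{j-1}=1-(1-z)^j+o(1)$.
\end{proof}

\subsection{Overlapping caches force the deficit to shrink}

By Lemma \ref{lem:overlap}, the caches of the next list $B$ contain little of what is missing from the collection. The missing part must reach these users through messages, and a fixed fraction of those messages is collected.

\begin{Lemma}\label{lem:step}
If the deficit after $n<n_0$ epochs is at most $\gamma$, then the deficit after $n+1$ epochs is at most
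\[
\gamma-\frac{3\delta}8(\gamma-4\epsilon)+o(\delta).
\]
\end{Lemma}
\begin{proof}
Fix $i\in[\Lambda]$. Let $Q\triangleq(\Xi,V_i)$ and $\eta_i$ refer to the first $n$ epochs. Number the pairs $(p,v)$ of the new epoch as $k=1,\ldots,s\tau$, ordered first by $p$ and then by $v$. For the $k$th pair $(p,v)$, put
\[
W^k\triangleq W_{f_{p,v}},\qquad G^k\triangleq G_{b_p}(\dd^v),\qquad X^k\triangleq X(\dd^v),
\]
and
\begin{align*}
D_k&\triangleq(Q,Z_{b_1},\ldots,Z_{b_p},W^1,\ldots,W^{k-1}),\\
O_k&\triangleq(X(\dd^1),\ldots,X(\dd^\tau),G^1,\ldots,G^k).
\end{align*}
Thus $O_0$ consists of the new server signals. Split the items $(m,b_p)$ of $\dd^v$ into three classes:
\begin{itemize}
\item $\mathcal A_k$ contains those with a witness among $b_1,\ldots,b_{p-1}$;
\item $\mathcal L_k$ contains the other items of level less than $i$;
\item $\mathcal P_k$ contains the other items of level at least $i$.
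\end{itemize}
Let $\mathcal E_k\subseteq\mathcal P_k$ be the items of $\mathcal P_k$ that are collected, and let $|\mathcal L_k|$ be the total length of $\mathcal L_k$. All these items are part of $G^k$. Moreover, $X^k$ and $\mathcal A_k$ are part of $O_{k-1}$. Put $D_k'\triangleq(D_k,X^k,\mathcal A_k)$.

\emph{Step 1: earlier messages reveal little.} Define
\[
\theta_k\triangleq I(W^k;O_{k-1}\mid D_k)+I(G^k;O_{k-1}\mid D_k,X^k,W^k).
\]
Let $J_k\triangleq H(O_k\mid D_k,W^k)$ and $J_0\triangleq H(O_0)\le\tau R$. For $k\ge2$, $D_k$ contains $(D_{k-1},W^{k-1})$. Hence, for every $k$,
\begin{align*}
J_k&=H(O_{k-1}\mid D_k,W^k)+H(G^k\mid D_k,W^k,O_{k-1})\\
&=H(O_{k-1}\mid D_k)+H(G^k\mid D_k,X^k,W^k)-\theta_k\\
&\le J_{k-1}+H(G^k\mid Z_{b_p},X^k,W^k)-\theta_k .
\end{align*}
We sum over $k$ and use $J_{s\tau}\ge0$, Lemma \ref{lem:excess} and $R/s\to0$. This yields
\begin{equation}\label{eq:theta}
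\sum_k\E\theta_k\le s\tau\big(\epsilon+o(1)\big).
\end{equation}
On the other hand, the chain rule gives
\begin{align}
\theta_k&=I(W^k;X^k\mid D_k)+I(W^k,G^k;O_{k-1}\mid D_k,X^k)\nonumber\\
&\ge I(W^k;X^k\mid D_k)+H(\mathcal A_k\mid D_k,X^k)+I(\mathcal E_k;O_{k-1}\mid D_k')\nonumber\\
&\ge\big[H(W^k\mid D_k)-H(W^k\mid D'_k)\big]+\big[H(\mathcal E_k\mid D_k')-H(\mathcal E_k\mid D_k,O_{k-1})\big].\label{eq:brackets}
\end{align}
Both brackets are nonnegative.

\emph{Step 2: half of the missing information is collected.} The three classes together make up $Y_{b_p}(\dd^v)$. So \eqref{eq:decode} gives
\begin{equation}\label{eq:need}
H(W^k\mid D_k')\le H(\mathcal P_k\mid D_k')+|\mathcal L_k| .
\end{equation}
Fix the earlier epochs, the users $b_1,\ldots,b_p$, the demand $\dd^v$, and the indices of $W^1,\ldots,W^{k-1}$. These choices determine which random variables form $D'_k$ and $\mathcal P_k$. By the independence noted after the definition of an epoch, $b_{p+1},\ldots,b_s$ are still uniformly random among the other $K-p$ users. Each item of $\mathcal P_k$ is therefore collected with probability at least
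\[
1-\Lambda\,\frac{s-p}{K-p}\ge1-\frac{\Lambda s}K\ge\frac12 .
\]
By \eqref{eq:chain}, $\E H(\mathcal E_k\mid D'_k)\ge\frac12\E H(\mathcal P_k\mid D'_k)$. Combining this with \eqref{eq:brackets} and \eqref{eq:need}, we obtain
\begin{equation}\label{eq:gain}
\E H(\mathcal E_k\mid D_k,O_{k-1})\ge\frac12\,\E\big[H(W^k\mid D_k)-|\mathcal L_k|\big]-\E\theta_k .
\end{equation}

\emph{Step 3: the amount that is missing.} Let $z=p/K$. Given the earlier epochs, $B$ and the indices of $W^1,\ldots,W^{k-1}$, the index of $W^k$ is uniform over the remaining files. By \eqref{eq:file} and Lemma \ref{lem:overlap},
\begin{align*}
\E H(W^k\mid D_k)&\ge\frac1N\,\E\big[H(\mathbf W\mid Q)-H(Z_{b_1},\ldots,Z_{b_p}\mid Q)-s\tau\big]\\
&\ge\eta_i-\sum_{j<i}\rho_j\big(1-(1-z)^j\big)-z\Lambda\gamma-o(1).
\end{align*}
Since $B$ is independent of $\dd^v$, an item $(m,b_p)$ of level $j$ has no witness among $b_1,\ldots,b_{p-1}$ with probability $\pi_j(p-1)$. Therefore
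\[
\E|\mathcal L_k|=\sum_{j<i}\rho_j(1-z)^j+o(1).
\]
The powers of $1-z$ cancel in the difference, and we get
\begin{equation}\label{eq:missing}
\E\big[H(W^k\mid D_k)-|\mathcal L_k|\big]\ge\eta_i-\rho_{<i}-z\Lambda\gamma-o(1).
\end{equation}

\emph{Step 4: the new deficit.} The new epoch adds $O_0$ and $\mathcal E_1,\ldots,\mathcal E_{s\tau}$ to $Q$. These variables are determined by $\mathbf W$. If $\eta_i'$ denotes the new value of $\eta_i$, then
\[
N(\eta_i-\eta_i')=\E H(O_0,\mathcal E_1,\ldots,\mathcal E_{s\tau}\mid Q)\ge\sum_k\E H(\mathcal E_k\mid D_k,O_{k-1}).
\]
The average of $z\Lambda$ over $k$ is $\Lambda(s+1)/(2K)=1/4+o(1)$. So \eqref{eq:theta}, \eqref{eq:gain} and \eqref{eq:missing} give
\[
\eta_i'\le\eta_i-\delta\Big[\frac12\Big(\eta_i-\rho_{<i}-\frac\gamma4\Big)-\epsilon-o(1)\Big].
\]
Put $\xi\triangleq\eta_i-1+\rho_{\ge i}$. Then $\xi\le\gamma$ and $\eta_i-\rho_{<i}=\xi-\epsilon$. It follows that
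\[
\eta_i'-1+\rho_{\ge i}\le\Big(1-\frac\delta2\Big)\xi+\delta\Big(\frac\gamma8+\frac{3\epsilon}2+o(1)\Big)\le\gamma-\frac{3\delta}8(\gamma-4\epsilon)+o(\delta).
\]
This holds for every $i\in[\Lambda]$, which proves the lemma.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Start from $\gamma=1+\epsilon$ and apply Lemma \ref{lem:step} $n_0$ times, taking the $o(\delta)$ term to be nonnegative. The successive bounds on the deficit are nonnegative and bounded. The last one is
\[
\gamma=4\epsilon+\Big(1-\frac{3\delta}8\Big)^{n_0}(1-3\epsilon)+o(1)\le4\epsilon+e^{-3U/8}+o(1).
\]
By Lemma \ref{lem:count},
\[
S-\Lambda\gamma-o(1)\le A_1\le A_0\le t+2\Lambda U\epsilon+o(1).
\]
Taking the limit proves \eqref{eq:aim}.

Every integer $\ell$ satisfies $(\ell-g)(\ell-g-1)\ge0$, that is, $\ell(\Lambda-\ell)\le g(g+1)$. Hence
\[
\frac1\ell\ge\frac{\Lambda-\min\{\ell,\Lambda\}}{g(g+1)}\qquad\text{for all }\ell\ge1 .
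\]
We multiply by $\nu_\ell$, sum over $\ell$, and use \eqref{eq:aim}:
\[
\liminf\sigma\ge\frac{\Lambda(1+\epsilon)-S}{g(g+1)}\ge\bar\sigma(t)-\frac{\Lambda}{g(g+1)}\Big((2U+3)\epsilon+e^{-3U/8}\Big).
\]
Since $\Lambda\le2(g+1)$, this gives \eqref{eq:tradeoff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
The upper bound follows from Proposition \ref{prop:upper} by memory sharing between $g$ and $g+1$.

For the lower bound we may assume that $\liminf R^*$ is finite. Take a subsequence of schemes whose delays tend to $\liminf R^*$ and whose listening times converge, say to $1+\epsilon$. By \eqref{eq:time},
\[
\liminf R^*\ge1+\epsilon+\liminf\sigma .
\]
If $g\ge6$, apply Theorem \ref{thm:tradeoff} with $U=(g-6)/4$. Then $\frac2g(2U+3)=1$, so the terms in $\epsilon$ cancel and
\[
\liminf R^*\ge1+\bar\sigma(t)-\frac2g\,e^{9/16}e^{-3g/32}\ge1+\bar\sigma(t)-\frac4g\,e^{-g/11}.
\]
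If $g\le5$, then $\bar\sigma(t)\le1/g\le(4/g)e^{-g/11}$, and the claim follows from $\epsilon\ge0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We gave lower bounds for coded caching with user cooperation that place no restriction on the caching and encoding functions. For fixed integer $t$, many users and enough parallel senders, the delay $1+1/t$ can be improved by at most $1/(t(t+1))$. If also $N/K\to\infty$, the possible improvement is exponentially small in $t$. For $t\to\infty$ and $M/N\to0$, the threshold for delay $1+o(1)$ is $N/M$ parallel senders.

We have not shown that the limiting delay equals $1+1/t$ exactly. It also remains open whether Theorem \ref{thm:exp} holds for bounded $N/K$, and whether the upper bound in \eqref{eq:threshold} is tight for $c<1$.

\appendices

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

We use the placement and messages of \cite{JCM}. Split each file into equal subfiles $W_{n,\mathcal T,u}$, where $\mathcal T\subseteq[K]$, $|\mathcal T|=t$ and $u\in\mathcal T$. User $k$ stores the subfiles with $k\in\mathcal T$. For each set $\mathcal S$ of $t+1$ users and each $u\in\mathcal S$, user $u$ sends
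\[
\bigoplus_{k\in\mathcal S\setminus\{u\}}W_{d_k,\mathcal S\setminus\{k\},u}
\]
to the rest of $\mathcal S$. Each receiver knows all terms but its own, so all users decode. The total length of the messages is $(K-t)/t$.

Let $\alpha=\min\{\amax,\lfloor K/(t+1)\rfloor\}$, and use one slot for each permutation of the users. The first $\alpha(t+1)$ entries of the permutation form $\alpha$ consecutive groups, and the first member of each group sends. By symmetry, all pairs $(\mathcal S,u)$ occur equally often. We split each message evenly among its occurrences, which gives the delay $(K-t)/(\alpha t)$.

Since $\lfloor K/(t+1)\rfloor\ge(K-t)/(t+1)$, this delay is at most $1+1/t$ when $\alpha=\lfloor K/(t+1)\rfloor$. Otherwise it is at most $K/(\amax t)$. The same $\alpha$ satisfies $\lfloor K/\alpha\rfloor-1\ge t$, so $R_{\rm C}\le(K-t)/(\alpha t)$ as well.

For the last claim, we give two parts of each file different amounts of memory, as is done for different servers in \cite{Multi}. Let $h=\lfloor K^{1/3}\rfloor$ and $j=\lfloor K/(h+1)\rfloor$. The users deliver a fraction $h/(h+1)$ of each file by the scheme above with parameter $h$. This takes time at most one. Meanwhile the server delivers the rest by the scheme of \cite{MAN} with parameter $j$. This takes time
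\[
\frac1{h+1}\cdot\frac{K-j}{j+1}\le1 .
\]
The value of $t$ needed is at most $h+K/(h+1)^2\le2K^{1/3}$. \hfill$\square$

\section{Proof of Theorems \ref{thm:finite} and \ref{thm:threshold}}\label{app:finite}

\begin{Lemma}\label{lem:cut}
For every scheme of delay $R$ and every $s\in[K]$,
\begin{equation}\label{eq:cut}
1-\frac{(s+1)t}{2(K-s+1)}\le\frac{2R}s+\sum_\ell\frac{\nu_\ell}{1+\ell s/(2K)} .
\end{equation}
\end{Lemma}
\begin{proof}
Choose a uniformly random list $b_1,\ldots,b_s$ of distinct users and, independently, a uniformly random vector $\dd$ of distinct demands. Put
\[
W^p\triangleq W_{d_{b_p}},\qquad
D_p\triangleq(Z_{b_1},\ldots,Z_{b_p},W^1,\ldots,W^{p-1}),\qquad
O_p\triangleq(X,G_{b_1},\ldots,G_{b_p}).
\]
Let $J_p\triangleq H(O_p\mid D_p,W^p)$ and $J_0\triangleq H(X)\le R$. Let $L_p$ be the total length of the messages that $b_p$ receives and in which none of $b_1,\ldots,b_{p-1}$ participates. All other messages received by $b_p$ are part of $O_{p-1}$. By \eqref{eq:decode},
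\[
H(W^p\mid D_p)+J_p=H(O_p\mid D_p)\le J_{p-1}+L_p .
\]
Summing over $p$ gives
\begin{equation}\label{eq:sum}
\sum_{p=1}^s\E H(W^p\mid D_p)\le R+\sum_{p=1}^s\E L_p .
\end{equation}
By \eqref{eq:file} and $N\ge K$,
\[
\E H(W^p\mid D_p)\ge1-\frac{pM}{N-p+1}\ge1-\frac{pt}{K-s+1}.
\]
A message with $\ell$ receivers that is received by $b_p$ has $\ell$ other participants. Therefore $\E L_p=\sum_\ell\nu_\ell\pi_\ell(p-1)$. With $y=\ell s/K$,
\[
\sum_{p=1}^s\pi_\ell(p-1)\le\sum_{k=0}^{s-1}e^{-\ell k/K}\le1+s\,\frac{1-e^{-y}}y\le1+\frac s{1+y/2},
\]
where the last step is equivalent to $\tanh(y/2)\le y/2$. We substitute these estimates in \eqref{eq:sum}, use $r\le R$, and divide by $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We may assume $R\le3/2$. Put $w=t+2\ge3$, $x=2/w^2$ and $s=\lceil xK\rceil$. Since $s-1\le xK$, the left side of \eqref{eq:cut} is at least
\[
1-\frac{tx}{2(1-x)}-\frac t{(1-x)K}\ge\frac{w(w-1)}{w^2-2}-\frac{9w^2}{56K}.
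\]
Here we used $x\le2/9$ and $8t\le w^2$.

On the right side, $2R/s\le3w^2/(2K)$ and $s/(2K)\ge1/w^2$. By the Cauchy--Schwarz inequality,
\[
\Big(1+\frac1\ell\Big)\Big(1+\frac\ell{w^2}\Big)\ge\Big(1+\frac1w\Big)^2 .
\]
So the sum in \eqref{eq:cut} is at most $(r+\sigma)/(1+1/w)^2$. Now \eqref{eq:time} and $(1+1/w)^2\le16/9$ give
\[
R\ge\frac{(w+1)^2(w-1)}{w(w^2-2)}-\frac{16}9\Big(\frac32+\frac9{56}\Big)\frac{w^2}K\ge\frac w{w-1}-\frac{3w^2}K .
\]
The last step uses $(w^2-1)^2\ge w^2(w^2-2)$. This is \eqref{eq:finite}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $\beta=s/(2K)$. The function $u\mapsto u/(u+\beta)$ is concave, and its value at $u=1/\ell$ is $1/(1+\ell\beta)$. If $r>0$, Jensen's inequality and \eqref{eq:time} give
\[
\sum_\ell\frac{\nu_\ell}{1+\ell\beta}\le\Big(\frac1r+\frac\beta\sigma\Big)^{-1}\le\frac R{1+s/(2\amax)} .
\]
The resulting bound is trivial if $r=0$.

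Fix $y\in(0,1)$ and take $s=\lceil2yN/M\rceil$. Then $s\to\infty$ and $s/K\to0$, so the left side of \eqref{eq:cut} tends to $1-y$. Since $y$ is arbitrary, it follows that $\liminf R^*\ge1$ for every choice of $\amax$. Along any subsequence with $\limsup\amax M/N\le c$, where $c\in(0,1)$, we get the stronger bound
\[
\liminf R^*\ge(1-y)\Big(1+\frac yc\Big).
\]
The choice $y=(1-c)/2$ gives $(1+c)^2/(4c)$, which exceeds one. This proves the lower bound in \eqref{eq:threshold} and the necessity of the condition $\liminf\amax M/N\ge1$. The upper bound and the sufficiency follow from \eqref{eq:upper} applied with $\lfloor t\rfloor$ in place of $t$.
\end{proof}

\end{document}
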